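# A Short Convergence Proof for an Inertial Projection-Like Method for Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorems of Dechboon, Kumam and Chaipunya for an inertial projection-like method, after correcting a sign in the search direction. Under their four assumptions, and with the extrapolated points kept in the domain, every accumulation point solves the quasi-variational inequality. Strict monotonicity at one such point gives convergence of the whole sequence. In finite dimensions, continuity is the only regularity required of the operator. In a Hilbert space, we also require boundedness on bounded sets for norm accumulation points, and weak-to-norm sequential continuity for weak ones. The original proof uses both properties tacitly, and counterexamples show that neither can be omitted.

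**Keywords:** Convergence; Counterexample; Inertial method; Line search; Quasi-variational inequality

## 1. Introduction

In a generalized Nash game, the choices of the rivals affect both the cost $f_i$ and the feasible set $K_i(x_{-i})$ of player $i$. Suppose that the costs are convex and continuously differentiable and the feasible sets are closed and convex. With $F(x)=(\nabla_{x_i}f_i(x))_i$ and $K(x)=\prod_iK_i(x_{-i})$, the equilibria are the solutions of the quasi-variational inequality

$$\bar x\in K(\bar x),\qquad \langle F(\bar x),u-\bar x\rangle\ge0\quad\text{for all }u\in K(\bar x);\tag{1.1}$$

see [1]. Zhang, Qu and Xiu [2] proposed projection-like methods for (1.1) in finite dimensions, and related methods appear in [3, 4]. Dechboon, Kumam and Chaipunya [5] added an inertial step and worked in a Hilbert space. Their main theorem [5, Theorem 3.4] says that accumulation points solve (1.1). They deduce convergence under strict monotonicity in [5, Theorem 3.5 and Corollary 3.6].

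In this paper, we shorten the proof. The usual treatment of the line search, as in [5] and [6, Lemma 4.2], runs one limiting argument for step lengths bounded away from zero and another along a subsequence on which they vanish. We replace both by one inequality, (3.6), which holds at every iteration. In addition, a single summation replaces [5, Lemmas 3.2 and 3.3] and the convergence lemma of [7] on which they rest. Upper semicontinuity of $K$ is never used, and the convergence theorem reduces to adding two inequalities.

Several ingredients are inherited. The descent estimate in Lemma 3.1 is that of [2, 5]. The summation is a form of the argument of Alvarez and Attouch [8]. Examining the last rejected trial point is standard; see [6, 9]. All of these are proved here.

The statements in [5] need two repairs. First, the direction $d_k$ is printed with a minus sign before $F(y_k)/\beta_k$, while the proof of [5, Lemma 3.1] uses a plus sign. With the printed sign the theorem fails on the real line. Second, [5] assumes only that $F$ is continuous, but its proof treats $F$ as bounded on bounded sets and passes to the limit in $\langle F(w_k),u_k-z_k\rangle$ along weakly convergent sequences. **With continuity alone, the main theorem is false in infinite dimensions, for both weak and norm accumulation points.** We therefore state the missing property as condition (C). It is automatic in finite dimensions.

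Section 2 fixes the terminology, Section 3 contains the entire proof, and Section 5 concludes. Section 4 gives the counterexamples, which serve only to justify the repairs.

## 2. Preliminaries

Let $X$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $F:X\to\mathcal H$ be continuous, and let $K(x)\subseteq X$ be closed and convex for each $x\in X$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

We use only textbook facts [10]. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and a point $z\in C$ satisfies

$$z=P_C(x)\iff\langle z-x,u-z\rangle\ge0\quad\text{for all }u\in C.\tag{2.1}$$

Closed convex sets are weakly closed, and bounded sequences have weakly convergent subsequences. If $g_k\to g$ and $u_k\rightharpoonup u$, then $\langle g_k,u_k\rangle\to\langle g,u\rangle$.

**Definition 2.1.** The map $K$ is *weakly continuous* if the following hold whenever $x_k\rightharpoonup x$ in $X$.

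(a) Every $u\in K(x)$ is the weak limit of some sequence $u_k\in K(x_k)$.

(b) If $u_k\in K(x_k)$ and $u_k\rightharpoonup u$, then $u\in K(x)$.

**Definition 2.2.** The map $F$ is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in X$. It is *strictly monotone at* $x$ if $\langle F(y)-F(x),y-x\rangle>0$ for all $y\in X\setminus\{x\}$.

## 3. Main results

Let $S^*$ be the set of points $x^*\in\bigcap_{x\in X}K(x)$ such that $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\bigcup_{x\in X}K(x)$. The assumptions of [5] are:

- **(A1)** $S^*\neq\emptyset$.
- **(A2)** $F$ is pseudomonotone.
- **(A3)** $x\in K(x)$ for all $x\in X$.
- **(A4)** $K$ is weakly continuous.

To cover both meanings of "accumulation point", let $\tau$ denote either weak or norm convergence. The additional condition is:

- **(C)** $F$ is bounded on bounded sets, and $u_k\xrightarrow{\tau}u$ in $X$ implies $F(u_k)\to F(u)$.

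For norm convergence, the second half of (C) is just continuity. For weak convergence, the second half implies the first.

**Algorithm 1.** Fix $\mu,\vartheta\in(0,1)$, $\rho\in(0,2)$, $c\in[0,1)$, a summable sequence $\xi_k\ge0$, and $x_0,x_1\in X$. For $k=1,2,\dots$:

1. Choose $\gamma_k\in[0,c]$ with $\gamma_k\|x_k-x_{k-1}\|^2\le\xi_k$ and $w_k:=x_k+\gamma_k(x_k-x_{k-1})\in X$.
2. Put $z_k=P_{K(w_k)}(w_k-F(w_k))$ and $r_k=w_k-z_k$. Stop if $r_k=0$.
3. Put $\beta_k=\vartheta^{m_k}$ and $y_k=w_k-\beta_kr_k$, where $m_k$ is the least integer $m\ge0$ with
$$\langle F(w_k)-F(w_k-\vartheta^mr_k),r_k\rangle\le\mu\|r_k\|^2.\tag{3.1}$$
4. Put $x_{k+1}=P_{K(w_k)}(w_k-\alpha_kd_k)$, where
$$d_k=r_k+\frac{F(y_k)}{\beta_k},\qquad\alpha_k=\rho(1-\mu)\frac{\|r_k\|^2}{\|d_k\|^2}.$$

The requirement $w_k\in X$ is implicit in [5], where (A3) is applied at $w_k$. It is automatic when $X$ is a Hilbert space, as in [5, Definitions 2.5–2.7], and $\gamma_k=0$ always meets it.

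By (2.1),

$$\langle F(w_k)-r_k,u-z_k\rangle\ge0\quad\text{for all }u\in K(w_k).\tag{3.2}$$

Thus $w_k$ solves (1.1) if $r_k=0$. Otherwise the line search terminates, since the left side of (3.1) tends to $0$ as $m\to\infty$. From now on we suppose that the algorithm never stops, and we fix $x^*\in S^*$.

**Lemma 3.1.** *Under (A1)–(A3), we have $d_k\ne0$ and*

$$\|x_{k+1}-x^*\|^2\le\|w_k-x^*\|^2-\delta_k,\qquad\delta_k:=\rho(2-\rho)(1-\mu)^2\frac{\|r_k\|^4}{\|d_k\|^2}.\tag{3.3}$$

*Proof.* The assumptions give $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$. Dropping the index $k$ and using $w-z=r$ and $w-y=\beta r$, we have the identity

$$\begin{aligned}\langle d,w-x^*\rangle={}&\langle F(w),w-x^*\rangle+\beta^{-1}\langle F(y),y-x^*\rangle+\langle F(w)-r,x^*-z\rangle\\&+\|r\|^2-\langle F(w)-F(y),r\rangle.\end{aligned}$$

The first three terms are nonnegative, the third by (3.2). So (3.1) gives $\langle d,w-x^*\rangle\ge(1-\mu)\|r\|^2>0$, and $d\ne0$. Since $x^*\in K(w)$,

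$$\|x_{k+1}-x^*\|^2\le\|w-\alpha d-x^*\|^2\le\|w-x^*\|^2-2\alpha(1-\mu)\|r\|^2+\alpha^2\|d\|^2,$$

which is (3.3). □

**Lemma 3.2.** *Suppose that (A1)–(A3) hold and $F$ is bounded on bounded sets. Then $\{x_k\}$ is bounded, $w_k-x_k\to0$, and $\beta_kr_k\to0$.*

*Proof.* First, $\|w_k-x_k\|^2\le\xi_k\to0$. Put $\phi_k=\|x_k-x^*\|^2$. Expanding the square gives

$$\|w_k-x^*\|^2=\phi_k+\gamma_k(\phi_k-\phi_{k-1})+\gamma_k(1+\gamma_k)\|x_k-x_{k-1}\|^2.$$

Define $b_1=|\phi_1-\phi_0|$ and $b_{k+1}=cb_k+2\xi_k$, so that $\sum b_k=(b_1+2\sum\xi_k)/(1-c)<\infty$. By (3.3) and induction,

$$\phi_{k+1}-\phi_k+\delta_k\le\gamma_k(\phi_k-\phi_{k-1})+2\xi_k\le b_{k+1}.\tag{3.4}$$

Summing shows that $\{\phi_k\}$ is bounded and $\sum\delta_k<\infty$.

Taking $u=w_k$ in (3.2) gives $\|r_k\|\le\|F(w_k)\|$. Hence $w_k$, $r_k$, $y_k$ and $\beta_kd_k=\beta_kr_k+F(y_k)$ are bounded. As $\beta_k\le1$ and $\delta_k\to0$,

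$$\|\beta_kr_k\|^2\le\|\beta_kd_k\|\,\frac{\|r_k\|^2}{\|d_k\|}\to0.\tag{3.5}$$

□

**Theorem 3.3.** *Under (A1)–(A4) and (C), every $\tau$-accumulation point $\tilde x$ of $\{x_k\}$ solves (1.1).*

*Proof.* Let $\hat y_k=w_k-\vartheta^{-1}\beta_kr_k\in X$ be the last rejected trial point, or let $\hat y_k=w_k$ if there was no rejection. Then, for every $k$,

$$\|r_k\|\le\|\beta_kr_k\|+\mu^{-1}\|F(w_k)-F(\hat y_k)\|.\tag{3.6}$$

Indeed, either $\beta_k=1$, or (3.1) fails at $\hat y_k$ and the Cauchy–Schwarz inequality applies.

Pass to a subsequence with $x_k\xrightarrow{\tau}\tilde x$. Then $\tilde x\in X$, so $\tilde x\in K(\tilde x)$ by (A3). By Lemma 3.2, both $w_k$ and $\hat y_k$ also $\tau$-converge to $\tilde x$, so (C) and (3.6) give $r_k\to0$. Given $u\in K(\tilde x)$, use (A4) to choose $u_k\in K(w_k)$ with $u_k\rightharpoonup u$. By (3.2),

$$0\le\langle F(w_k)-r_k,u_k-z_k\rangle\to\langle F(\tilde x),u-\tilde x\rangle,$$

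because the first factor converges in norm and the second weakly. □

**Theorem 3.4.** *Under (A1)–(A4) and (C), if $F$ is strictly monotone at a $\tau$-accumulation point $\tilde x$ of $\{x_k\}$, then $x_k\xrightarrow{\tau}\tilde x$.*

*Proof.* Any solution $q$ of (1.1) satisfies $\langle F(q),x^*-q\rangle\ge0$ and $\langle F(x^*),q-x^*\rangle\ge0$. Adding these gives

$$\langle F(q)-F(x^*),q-x^*\rangle\le0.$$

By Theorem 3.3 we may take $q=\tilde x$, which gives $\tilde x=x^*$. The same inequality then shows that $x^*$ is the only solution.

For weak convergence, the bounded sequence $\{x_k\}$ therefore has just one weak accumulation point, so $x_k\rightharpoonup x^*$. For norm convergence, $\liminf\phi_k=0$, and (3.4) gives $\phi_n\le\phi_k+\sum_{j>k}b_j$ for $n>k$. Hence $\phi_n\to0$. □

In finite dimensions (C) follows from continuity, and we obtain the following.

**Corollary 3.5.** *Let $\mathcal H$ be finite dimensional and let (A1)–(A4) hold. Then $\{x_k\}$ is bounded and all its accumulation points solve (1.1). If $F$ is strictly monotone at one of them, the sequence converges to that point.*

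## 4. Counterexamples

Throughout this section, $X=\mathcal H$, $x_0=x_1$ and $\gamma_k=0$, so that $w_k=x_k$.

**Example 4.1 (the printed sign).** Take $\mathcal H=\mathbb R$, $F(x)=x$, $K(x)=\operatorname{conv}\{0,x\}$, $\mu=0.3$, $\vartheta=0.5$ and $x_1=1$. Then $r_1=1$, $\beta_1=1/4$ and $y_1=3/4$. The printed direction is $r_1-F(y_1)/\beta_1=-2$. Hence $x_k=1$ for all $k$, although the only solution is $0$.

The other two examples use the correct sign and share a construction. In both, $F$ is a positive continuous function times a continuous monotone map that vanishes at $0$. Thus (A2) holds.

Suppose we are given sequences $\{x_k\}$ and $\{r_k\}$ and a unit vector $e$ such that $a_k=\langle x_k,e\rangle$ decreases strictly to a finite limit $a_\infty$ and $r_k\rightharpoonup r_\infty$. Define $R:\mathbb R\to\mathcal H$ by $R(a_k)=r_k$ and affine interpolation, with $R=r_1$ on $[a_1,\infty)$ and $R=r_\infty$ on $(-\infty,a_\infty]$. Put

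$$K(x)=\operatorname{conv}\{0,\;x,\;x-R(\langle x,e\rangle)\}.\tag{4.1}$$

Then (A3) holds and $0\in S^*$. The three vertices are weakly sequentially continuous in $x$. This gives (A4): keep the convex coefficients fixed for (a), and take a convergent subsequence of them for (b). Since $0\in K(x)$, no point with $\langle F(x),x\rangle>0$ is a solution.

It therefore suffices to construct the iterates using the triangles $K(x_k)=\operatorname{conv}\{0,x_k,x_k-r_k\}$. For $T=\operatorname{conv}\{0,x,x-r\}$ with $r\neq0$, let $x^\perp$ be the component of $x$ orthogonal to $r$. Checking (2.1) at the vertices gives

$$P_T(x-g)=x-\frac{\langle g,r\rangle}{\|r\|^2}\,r\quad\text{if }\ 0\le\langle g,r\rangle\le\|r\|^2\ \text{ and }\ \langle g,x^\perp\rangle\le0.\tag{4.2}$$

**Example 4.2 (a norm limit that is not a solution).** Let $e,f,e_1,e_2,\dots$ be an orthonormal basis, and put

$$F(x)=\lambda(x)\langle x,e\rangle e,\qquad\lambda(x)=1+\sum_{j\ge1}16^j\max\{2|\langle x,e_j\rangle|-1,\,0\}.$$

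The sum is locally finite, so $F$ is continuous. With $v_k=e+f+e_k$, we construct inductively

$$x_k=4e+8f-\sum_{j<k}t_jv_j,\quad0<t_j\le2^{-j},\qquad r_k=\frac{a_k}{3}v_k.$$

For such an $x_k$ we have $3<a_k\le4$, $F(x_k)=a_ke$ and

$$\langle F(x_k),r_k\rangle=\|r_k\|^2=\frac{a_k^2}{3},\qquad\langle e,x_k^\perp\rangle=-\frac13\sum_{j<k}t_j\le0.$$

So (4.2) gives $z_k=x_k-r_k$. Since $\langle z_k,e\rangle\ge2$ and $|\langle z_k,e_k\rangle|\ge1$, we have $F(z_k)=\Lambda_ke$ with $\Lambda_k\ge2\cdot16^k$. Hence $m_k=0$, $d_k=r_k+\Lambda_ke$, and

$$\|\alpha_kd_k\|\le\frac{2\|r_k\|^2}{\Lambda_k}\le2^{-k}<\|r_k\|.$$

Also $\langle d_k,r_k\rangle>0$ and $\langle d_k,x_k^\perp\rangle\le0$. So (4.2) gives $x_{k+1}=x_k-t_kv_k$ with $0<t_k\le2^{-k}$, completing the induction.

As $r_k\rightharpoonup a_\infty(e+f)/3$, the construction (4.1) applies. Thus (A1)–(A4) hold, but $x_k$ converges in norm to a point $\tilde x$ with $\langle F(\tilde x),\tilde x\rangle\ge9$.

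For weak accumulation points, even Lipschitz continuity on bounded sets is insufficient. The idea of leading the iterates along a curve on a cone through infinitely many orthogonal directions is borrowed from Hundal [11].

**Example 4.3 (a weak accumulation point that is not a solution).** Regard complex $\ell^2$, with standard basis $e_0,e_1,\dots$, as a real Hilbert space. On $\mathcal H=\mathbb R\times\ell^2$, put

$$G(a,s)=\bigl(a-2\|s\|,\,(1-i)s\bigr),\qquad F(a,s)=\eta\exp(a)\,G(a,s),$$

where $\eta>0$ is so small that $F$ is $\mu$-Lipschitz on the ball $\|x\|\le4$. The map $G$ is monotone, since for $x=(a,s)$ and $\bar x=(\bar a,\bar s)$,

$$\langle G(x)-G(\bar x),x-\bar x\rangle\ge\bigl(|a-\bar a|-\|s-\bar s\|\bigr)^2.$$

The point $\tilde x=(1,0)$ satisfies $\langle F(\tilde x),\tilde x\rangle>0$. Moreover, $F$ is strictly monotone at $\tilde x$, because

$$\eta^{-1}\langle F(x)-F(\tilde x),x-\tilde x\rangle=\exp(a)(a-1-\|s\|)^2+(\exp(a)-\exp(1))(a-1).$$

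Choose a $C^1$ curve $\sigma(t)$, $t\ge0$, of unit vectors with real coordinates, such that $\sigma(2n)=e_0$ and $\sigma(2n+1)=e_{n+1}$. For instance, follow quarter circles with zero speed at their ends. Put

$$q(t)=a(t)\bigl(1,\exp(it)\sigma(t)\bigr),\qquad a(t)=1+\exp(-t).$$

Then $\|q\|<3$, and direct calculation gives

$$\langle G(q),q\rangle=0,\qquad\langle G(q),q'\rangle=-a^2<0,\qquad\langle q,q'\rangle=2aa'<0.\tag{4.3}$$

We show that every sufficiently short chord of $q$ is one step of the algorithm for a suitable triangle. Fix $n\ge1$. For $n-1\le t<\bar t\le n$, let $x=q(t)$, $\bar x=q(\bar t)$ and $v=(x-\bar x)/\|x-\bar x\|$. By (4.3) and compactness, there is $\kappa>0$ such that

$$\langle F(x),v\rangle\ge\kappa,\qquad\langle x,v\rangle\ge\kappa$$

whenever $\bar t-t$ is small enough. For small $\varepsilon>0$, put

$$r=\varepsilon v,\quad d=r+F(x-r),\quad\alpha=\rho(1-\mu)\frac{\varepsilon^2}{\|d\|^2},\quad L(\varepsilon)=\alpha\langle d,v\rangle.$$

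As $\varepsilon\to0$, $d\to F(x)$ uniformly over these chords, and $\langle F(x),x^\perp\rangle=-\langle x,v\rangle\langle F(x),v\rangle\le-\kappa^2$. So there are $\kappa'>0$ and $0<\varepsilon_n\le\min\{\kappa,1/n\}$, independent of the chord, such that

$$\langle d,x^\perp\rangle\le0,\qquad\kappa'\varepsilon^2\le L(\varepsilon)\le\varepsilon\qquad(0<\varepsilon\le\varepsilon_n).$$

For such $\varepsilon$, let $T=\operatorname{conv}\{0,x,x-r\}$. At the vertices $u=0,\ x,\ x-r$, the quantity $\langle F(x)-r,u-(x-r)\rangle$ takes the nonnegative values

$$\varepsilon\bigl(\langle F(x),v\rangle+\langle x,v\rangle-\varepsilon\bigr),\qquad\varepsilon\bigl(\langle F(x),v\rangle-\varepsilon\bigr),\qquad0.$$

Hence $P_T(x-F(x))=x-r$. The Lipschitz bound makes (3.1) hold with $m=0$, and by (4.2) the next iterate is $x-L(\varepsilon)v$. If $\|x-\bar x\|\le\kappa'\varepsilon_n^2$, the intermediate value theorem provides $\varepsilon\le\varepsilon_n$ for which this iterate is exactly $\bar x$.

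Now partition each interval $[n-1,n]$ finely enough, and list all the nodes as $0=t_1<t_2<\cdots$. This gives iterates $x_k=q(t_k)$ with $r_k\to0$. The construction (4.1) applies with $e=(1,0)$, so (A1)–(A4) hold.

At odd integer times the iterates converge weakly to $\tilde x$, which is not a solution. At even integer times their $e_0$-coordinate has modulus at least $1$, so the whole sequence does not converge weakly. Thus both Theorem 3.4 and Theorem 3.5 of [5] fail for weak accumulation points without a further hypothesis.

## 5. Conclusion

The convergence of the inertial projection-like method follows from the descent estimate (3.3), the summation of (3.4), and the residual bound (3.6). With the corrected sign and $w_k\in X$, the results of [5] hold in finite dimensions under their original assumptions. In a Hilbert space, the same proof works under condition (C). We do not claim that (C) is the weakest possible condition, but Examples 4.2 and 4.3 show that it cannot be dropped for either mode of convergence.
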